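# The minimax regret of pricing a multi-server queue with balking customers and unknown demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider runs a queue with $s$ servers, announces the waiting time, and seeks the admission price that maximizes revenue per unit of time. Customers balk, unobserved, when a known disutility of price and delay exceeds their private threshold. The arrival rate, the service-time distribution and the threshold distribution are all unknown. We determine the minimax regret up to constant factors. Suppose that the threshold distribution has Hölder smoothness $\beta\ge2$, that a short wait $v$ costs of order $v^r$, and that the revenue has a nondegenerate maximum. Then, for every $s$, the minimax regret at time $T$ has order
$$T^{\min\{1/2,\ (2r+1)/(2r\beta+1)\}}.$$
Above the critical smoothness $2+1/(2r)$, fluctuations of the waiting time take the place of price experiments, and the regret falls below the classical order $\sqrt T$. The revenue need not be concave or unimodal. For one server, we also derive the required shape of the revenue from log-concavity of demand.

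## 1 Introduction

A seller who does not know the demand curve must vary the price to find its slope. The resulting loss over a horizon $T$ is typically of order $\sqrt T$, even in parametric models [4, 13]. A congested service system looks harder still, since its observations are dependent and customers who balk leave no record. We show that congestion can nevertheless make learning much cheaper, and we determine by how much.

*Pricing with balking customers —* In the tradition of Naor [15], each customer decides whether to join after seeing the price and the congestion. Bodas, Honnappa, Mandjes and Ravner [3] study the online version of this problem for an M/G/1 queue, in which a customer facing price $p$ and waiting time $v$ joins with probability $H(p,v)$. Their gradient algorithm requires $H$ and the arrival rate to be known, and its analysis assumes a form of strong concavity of the revenue. In terms of elapsed time, their regret bound is at least of order $\sqrt T$. They leave three problems open: several servers, an unknown arrival rate and nonparametric threshold distribution, and revenue that is not strongly concave.

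*Our setup —* We treat the three problems together. A customer joins when a private threshold is at least the disutility $u(p)+c(v)$. As in the second problem of [3], the provider knows the disutility but not the distribution of the thresholds. The target is the best fixed price.

A customer who sees a positive wait behaves like one who sees no wait and a higher price. The queue therefore performs price experiments of its own. These all lie on one side of the posted price, whereas a positive fraction of customers face no wait at all. The slope of demand is thus needed at the edge of the explored range. This boundary problem turns out to determine the regret.

*Earlier work on learning prices —* For queues whose arrival rate depends only on the price, Chen, Hong and Liu obtain polylogarithmic regret with known demand [7], and order $\sqrt T$ up to logarithms with unknown demand [8]. Their recent paper [9] allows nonparametric sensitivity to delay. It learns threshold policies over a finite price menu in a birth–death model, again at order $\sqrt T$ up to logarithms. Parametric estimation under unobserved balking is developed in [11, 16], and [16] uses a known waiting cost to build a consistent pricing scheme. Gradient estimation by price perturbations is studied in [14]. We know of no earlier bound below $\sqrt T$ for revenue maximization in a queue with nonparametric demand.

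Outside queueing, it is known that random covariates can replace exploration [2]. The closest result is that of Chai, Duan, Fan and Wang [6, Theorem 1]. They obtain regret $T^{3/(2\beta+1)}$ for contextual pricing with a known utility and i.i.d. covariates satisfying a density condition. Our exponent equals theirs when $r=1$ and $\beta\ge5/2$. In our problem the covariate is generated by the queue, no density condition is imposed, and each sale affects later sales.

*Contributions —* Put
$$\gamma_0=\frac{2r+1}{2r\beta+1},\qquad \gamma=\min\{\tfrac12,\gamma_0\}.$$

1. **The minimax regret has order $T^\gamma$, without logarithmic factors** (Theorem 6.3). Beyond $\beta=2+1/(2r)$ we have $\gamma<1/2$. In both examples of [3], given a unique nondegenerate interior optimum, regret $O(T^\epsilon)$ is attainable for every $\epsilon>0$ without knowing the form of the threshold distribution.

2. **The revenue gradient can be estimated from data at a single price**, with mean squared error $O(n^{\gamma_0-1})$ from $n$ regeneration cycles (Proposition 5.1). The proof uses an extension of the coupling of [3] to any number of servers. Five moments of the service time suffice.

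3. **Concavity is unnecessary.** A unique nondegenerate maximum is enough for our results. For one server and log-concave demand, we moreover prove the global shape condition that is assumed in [3] (Theorem 3.5).

Section 2 presents the model and the algorithm, and Section 3 the queueing results. The gradient estimator is constructed in Section 4 and analyzed in Section 5. Section 6 contains the regret theorems, and Section 7 concludes. Supporting proofs are in Appendix A.

## 2 Model and objectives

### 2.1 System dynamics

There are $s\ge1$ identical first-come-first-served servers, and the system starts empty. Potential customers arrive according to a Poisson process of rate $\Lambda$. They have i.i.d. service requirements $S>0$ with distribution $G$ and, independently, i.i.d. finite thresholds $Y$. Prices lie in $\mathcal P=[\underline p,\overline p]$, where $0<\underline p<\overline p$.

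Let $W(t)$ be the vector of server workloads in increasing order. The prospective waiting time is $V(t)=W_1(t)$. A customer who faces price $p$ and wait $v$ joins if $Y\ge u(p)+c(v)$. The state then moves from $w$ to $w\oplus S$, obtained by adding $S$ to $w_1$ and sorting. Between such *effective arrivals*, positive workloads decrease at unit speed.

Define the *demand curve* $\lambda(x)=\Lambda\,\mathbb P(Y\ge x)$ for $x\ge0$. The counting process $N(\cdot)$ of effective arrivals has intensity $\ell_p(V(t-))$, where
$$\ell_p(v)=\Lambda H(p,v)=\lambda\big(u(p)+c(v)\big).$$
The provider knows $s$, $u$ and $c$, and observes $W(\cdot)$. The *instance* $(\lambda,G)$ is unknown.

**Assumption 2.1.** The function $u\ge0$ is infinitely differentiable on $\mathcal P$, with $u'>0$. The function $c\ge0$ is convex, continuously differentiable and of at most polynomial growth. For some $r\ge1$, the ratio $c(v)/v^r$ is bounded away from $0$ and $\infty$ on $(0,1]$.

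Fix $\beta\ge2$ and $L\ge2$, and put $m=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of $\|f\|_\infty,\dots,\|f^{(m)}\|_\infty$ and the $(\beta-m)$-Hölder constant of $f^{(m)}$.

**Assumption 2.2.**

- (a) $\|\lambda\|_\beta\le L$.
- (b) $\mathbb ES\ge1/L$ and $\mathbb ES^5\le L$.
- (c) $\lambda(u(\overline p))\ge1/L$ and $\lambda(c(L))\,\mathbb ES\le1/2$.

Since $\lambda$ vanishes at infinity, the last inequality holds for large $L$ whatever the offered load. Both assumptions are in force throughout. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,\mathcal P,u,c,\beta,L$, unless stated otherwise.

**Example 1.** The exponential model $H(p,v)=e^{-a_1p-a_2v}$ of [3] has $\lambda(x)=\Lambda e^{-x}$ and $r=1$. The power-law model $H(p,v)=(1+a_1p^2+a_2v^2)^{-1}$ has $\lambda(x)=\Lambda/(1+x)$ and $r=2$. In both, $\|\lambda\|_\beta<\infty$ for every $\beta$. ◆

### 2.2 Objective function

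A *cycle* starts with an empty system and ends when the system next becomes empty after an effective arrival. For one cycle at a fixed price, write $\tau$ for its length, $N$ for its number of effective arrivals, and $\overline V$ for the maximum of $V$. Put $Z=1+N+\tau$, and note that $\overline V\le\tau$. The long-run throughput and revenue rate are
$$\theta(p)=\frac{\mathbb EN}{\mathbb E\tau},\qquad \Psi(p)=p\,\theta(p).$$
Section 3 shows that these are well defined and continuously differentiable.

**Assumption 2.3.** There is a price $p^*\in[\underline p+1/L,\overline p-1/L]$ such that

- (a) $\Psi(p^*)-\Psi(p)\ge(p-p^*)^2/L$ for all $p\in\mathcal P$;
- (b) $1/L\le\Psi'(p)/(p^*-p)\le L$ whenever $0<|p-p^*|\le1/L$.

If $\Psi\in C^2$ has a unique maximizer, which is interior and has $\Psi''(p^*)<0$, then this holds for large $L$. Other local maxima are allowed. Let $\mathcal C(\beta,L)$ be the class of instances satisfying Assumptions 2.2 and 2.3.

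A *policy* is a possibly randomized price process $p(t)\in\mathcal P$ that is predictable from the observations. Its regret is
$$R(T)=\mathbb E\int_0^T\big(\Psi(p^*)-\Psi(p(t))\big)\,dt.$$
Our lower bound covers all policies. Our algorithm changes the price only between cycles, in which case $R(T)$ is also the actual loss of revenue, up to a constant.

**Proposition 2.4.** Suppose that a policy uses a single price $P_i$ in its $i$-th cycle. Then
$$\Big|T\Psi(p^*)-\mathbb E\int_0^Tp(t)\,dN(t)-R(T)\Big|\lesssim1,\qquad R(T)\lesssim1+\sum_{i\le2LT+1}\mathbb E\big[\Psi(p^*)-\Psi(P_i)\big].$$

The proof is in Appendix A.3.

### 2.3 Learning algorithm

The algorithm uses $\beta$ and $L$, but not the horizon. Given $n$ cycles at one price, with sample means $\bar N$ and $\bar\tau$, set
$$\hat\tau=\max\{\bar\tau,1/L\},\qquad \hat\theta=\min\{\bar N/\hat\tau,L\}.\tag{2.1}$$
We have $\mathbb E\tau\ge1/L$ and $\theta\le L$. By Lemma 3.1 below, both estimators therefore have mean squared error $\lesssim1/n$.

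Let $\epsilon_0=1/(64L^3)$. By Chebyshev's inequality, there is a fixed batch size for which $|p\hat\theta-\Psi(p)|\le\epsilon_0$ with probability at least $0.9$, for all prices and instances. Fix a finite grid in $[\underline p+1/L,\overline p-1/L]$ that comes within $1/(8L^2)$ of every point of this interval. Put $n_k=\lceil(1+L^{-2})^k\rceil$. Iteration $k\ge1$ has three steps.

1. *Screening.* Run $2k+1$ batches at each grid price, and take the median of the estimates $p\hat\theta$. Let $\check p_k$ be a grid price with the largest median.

2. *Price update.* Set $p_1=\check p_1$. For $k\ge2$, let $p_k$ be the projection of
$$p_{k-1}+L^{-1}\,\widehat{\nabla\Psi}(p_{k-1})$$
onto $[\check p_k-\frac1{4L},\check p_k+\frac1{4L}]$.

3. *Gradient estimation.* If $\gamma_0<1/2$, run $2n_k$ cycles at the single price $p_k$ and compute $\widehat{\nabla\Psi}(p_k)$ as in Section 4. Otherwise, run $n_k$ cycles at each of the prices $p_k\pm\delta_k$, where $\delta_k=n_k^{-1/4}/(2L)$, and take the difference quotient of the two revenue estimates, as in [12].

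## 3 The effective arrival and workload processes

We fix the price and omit it from the notation where possible. A function of the waiting time is regarded as a function of $w$ through $w_1$.

Let $\sigma$ be the hitting time of the empty state $0$, and put $\langle w\rangle=1+w_s$. Let $\mathcal B_j$ be the space of measurable $F$ with finite norm $\sup_w|F(w)|/\langle w\rangle^j$. Define
$$UF(w)=\mathbb E_w\int_0^\sigma F(W(t))\,dt,\qquad BF(w)=\mathbb EF(w\oplus S)-F(w),\qquad Q=BU.$$
Splitting a cycle at its first arrival gives
$$\mathbb E\tau=\frac1{\ell(0)}+Q1(0),\qquad \mathbb EN=1+Q\ell(0),\qquad \pi(F)=\frac{F(0)/\ell(0)+QF(0)}{\mathbb E\tau}.\tag{3.1}$$
Here $\pi(F)=\mathbb E\int_0^\tau F(W(t))\,dt/\mathbb E\tau$ is the stationary mean of $F$.

**Lemma 3.1.**

- (a) For $0\le j\le4$, the operators $U$ and $Q$ map $\mathcal B_j$ to $\mathcal B_{j+1}$ with norm $\lesssim1$. Moreover, $\mathbb EZ^5\lesssim1$.
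- (b) $\mathbb P(\overline V\ge1/(4L))\gtrsim1$.
- (c) Under any policy, the time in $[0,T]$ during which $0<V\le y$ is at most $yN(T)$. In particular, $\pi(0<V\le y)\le Ly$.

The proof is in Appendix A.1.

### 3.1 Coupling of multi-server systems

Define
$$g=U(\ell-\theta),\qquad D=1+Bg.$$
As the next proof shows, $D(w)$ is the net number of customers gained by one admission in state $w$, after subtracting those deterred later.

**Proposition 3.2.** For all states $w,w'$,
$$0\le D(w)\le1,\qquad |g(w)-g(w')|\le L\|w-w'\|_\infty,\qquad |D(w)-D(w')|\le2L\|w-w'\|_\infty.$$

*Proof.* As in [3], we give each effective arrival its own seed. We work in absolute time, which makes the recursion monotone and shift-equivariant, in the spirit of [1].

Let $t$ be the latest effective arrival epoch, and let $z_1\le\dots\le z_s$ be the times at which the servers become free. Given a seed $\zeta>0$ and a service requirement $S$, the next state is
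$$t'=\inf\Big\{x\ge t:\int_t^x\ell\big((z_1-y)^+\big)\,dy\ge\zeta\Big\},\qquad z'=\operatorname{sort}\big(\max\{z_1,t'\}+S,z_2,\dots,z_s\big).\tag{3.2}$$
Independent standard exponential seeds generate the queue. Since $\ell$ is nonincreasing, the map $(t,z)\mapsto(t',z')$ preserves the coordinatewise order. It also commutes with adding a constant to all coordinates.

Let $T_n(w)$ be the $n$-th epoch when the recursion starts from $(0,w)$. For $\alpha>0$, put $\nu_\alpha(w)=\mathbb E\sum_{n\ge1}e^{-\alpha T_n(w)}$, which is at most $L/\alpha$. We make three comparisons.

- Since $w\oplus S\ge w$, we have $\mathbb E\nu_\alpha(w\oplus S)\le\nu_\alpha(w)$.
- After one step from $(0,w)$, the state dominates $(0,w\oplus S_1)$. Using the remaining seeds and service requirements in both systems gives $\nu_\alpha(w)\le1+\mathbb E\nu_\alpha(w\oplus S)$.
- With $x=\|w-w'\|_\infty$, we have $T_n(w)\le T_n(w')+x$. Hence $\nu_\alpha(w')-\nu_\alpha(w)\le(1-e^{-\alpha x})\nu_\alpha(w')\le Lx$.

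By the strong Markov property,
$$\nu_\alpha(w)-\nu_\alpha(0)=\mathbb E_w\int_0^\sigma e^{-\alpha t}\ell(V(t))\,dt-\alpha\nu_\alpha(0)\,\mathbb E_w\frac{1-e^{-\alpha\sigma}}\alpha.$$
Regeneration gives $\alpha\nu_\alpha(0)\to\theta$ as $\alpha\downarrow0$, so the right-hand side tends to $g(w)$. The third comparison now gives the bound for $g$. It also justifies dominated convergence in the first two, which yield $0\le D\le1$. Finally, $w\mapsto w\oplus S$ is nonexpansive in the maximum norm, which gives the Lipschitz bound for $D$. ∎

### 3.2 Gradient analysis

The next formulas are versions of the potential and likelihood-ratio representations of [5, 10]. Both results of this subsection are proved in Appendix A.2.

**Proposition 3.3.** The throughput is continuously differentiable, and
$$\theta'(p)=\pi\big(D\,\partial_p\ell_p\big).\tag{3.3}$$
Also $D(0)=\theta/\ell(0)$, and for every bounded measurable $\psi$,
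$$\mathbb E\Big[(N-\theta\tau)\int_0^\tau\psi(V(t-))\big(dN(t)-\ell(V(t))\,dt\big)\Big]=\mathbb E\int_0^\tau(\psi\ell D)(W(t))\,dt.\tag{3.4}$$

**Lemma 3.4.** Let $(\lambda,G)$ and $(\tilde\lambda,G)$ satisfy Assumption 2.2, and mark quantities of the second instance by a tilde.

- (a) At any price, $|\tilde\theta-\theta|\lesssim\|\tilde\lambda-\lambda\|_\infty$. For bounded $F$, also $|\tilde\pi(F\tilde D)-\pi(FD)|\lesssim\|F\|_\infty\|\tilde\lambda-\lambda\|_\infty$.
- (b) If both curves have uniformly continuous second derivatives, then $\Psi,\tilde\Psi\in C^2(\mathcal P)$ and $\|\tilde\Psi-\Psi\|_{C^2}\lesssim\|\tilde\lambda-\lambda\|_{C^2}$.

### 3.3 The shape of the revenue for one server

The same recursion allows us to verify Assumption 2.3 from the primitives. We combine sample-path convexity [18] with Prékopa's theorem [17]: integrating a jointly log-concave function over some of its variables gives a log-concave function of the others.

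**Theorem 3.5.** Let $s=1$, let $\lambda$ be log-concave, and let $u$ be convex. Then $J=\sup_p\int_0^\infty\ell_p(v)\,dv$ is finite, and
$$p\mapsto\frac1{\theta(p)}-\frac{e^{-J}}{\ell_p(0)}\quad\text{is convex on }\mathcal P.$$
Suppose also that $\beta>2$, that $\lambda'<0$ on $u(\mathcal P)$, and that $\Psi$ has an interior maximizer $p^*$. Then there are $K_0,K_1>0$ with
$$K_0\le\frac{\Psi'(p)}{p^*-p}\le K_1\qquad\text{for all }p\in\mathcal P\setminus\{p^*\}.\tag{3.5}$$

Condition (3.5) is the shape assumption of [3], written as a ratio. It implies Assumption 2.3 for large $L$.

*Proof.* A log-concave demand curve decays at least exponentially, and $c$ grows at least linearly at infinity. Hence $J<\infty$.

The function $\mathbf 1\{t\le y\le x\}\,\ell_p((z-y)^+)$ is jointly log-concave in $(y,t,x,z,p)$. By Prékopa's theorem, the set on which its integral over $y$ is at least $\zeta$ is convex. This set is the epigraph of the function $t'(t,z,p)$ in (3.2). Thus $t'$ and $z'=\max\{z,t'\}+S$ are convex in $(t,z,p)$ and nondecreasing in $(t,z)$. By induction, every arrival epoch is convex in $p$, for every sequence of positive seeds.

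With seed $J$ we have $t'\ge z$, and after time $z$ the intensity is $\ell_p(0)$. Raising a seed from $J$ to $\zeta>J$ therefore shifts both $t'$ and $z'$ by $(\zeta-J)/\ell_p(0)$. Let $\bar T_n(p)$ be the epochs generated by the seeds $\min\{\zeta_i,J\}$. Shift-equivariance gives
$$T_n=\bar T_n(p)+\frac1{\ell_p(0)}\sum_{i\le n}(\zeta_i-J)^+.$$
At each price, $T_n/n\to1/\theta(p)$ almost surely. Since $\bar T_n$ is convex and $\mathbb E(\zeta_1-J)^+=e^{-J}$, the first claim follows.

Under the additional hypotheses, $A=1/\theta$ is $C^2$ by Lemma 3.4. The function $-\log\ell_p(0)$ is convex with positive derivative, so $A''\ge e^{-J}(1/\ell_p(0))''>0$. Now
$$\Psi'=\frac{A-pA'}{A^2},\qquad (A-pA')'=-pA''.$$
The numerator vanishes at $p^*$, and its derivative lies between two negative constants. This proves (3.5). ∎

**Example 1** (continued). In the single-server exponential model, (3.5) holds for all parameter values and all $G$ with five moments, provided that the optimal price is interior. ◆

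## 4 Gradient estimator

We observe $2n$ cycles at one price $p$. Put $f(y)=\lambda(u(p)+y)$ and $y(t)=c(V(t))$. By (3.3),
$$\Psi'(p)=\theta+p\,u'(p)\frac{\Gamma}{\mathbb E\tau},\qquad \Gamma=\mathbb E\int_0^\tau f'(y(t))\,D(W(t))\,dt.\tag{4.1}$$
The first $n$ cycles are used to estimate $f$. The other $n$ estimate $\Gamma$ through (3.4), so that neither $G$ nor $D$ has to be estimated.

*Levels.* Define
$$h=n^{-r/(2r\beta+1)},\qquad v_j=c^{-1}(jh),\qquad d_j=v_j-v_{j-1},\qquad j_0=2m+1.$$
We assume that $n$ is so large that $h\le1/2$ and $v_{j_0}\le1/(4L)$. For the finitely many smaller $n$, we set the estimator to zero.

By convexity, $d_j$ is nonincreasing and $d_j\ge h/c'(v_j)$. Also $c'(v)\le c(2v)/v$. Assumption 2.1 therefore gives
$$d_1\asymp d_{j_0}\asymp h^{1/r},\qquad nd_1\asymp h^{-2\beta}.\tag{4.2}$$

*First half of the sample.* Compute $\hat\tau$ and $\hat\theta$ by (2.1). Let $K_j$ be the number of cycles with $\overline V\ge v_j$. It is binomial with parameters $n$ and $q(v_j)$, where $q(v)=\mathbb P(\overline V\ge v)$.

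Since $V$ has no downward jumps, each of these $K_j$ cycles has a first time at which $V=v_j$. Let $\hat a_j$ be the fraction of them with an effective arrival in the next $d_j$ time units. By the strong Markov property, given $K_j$ the variable $K_j\hat a_j$ is binomial with success probability
$$a_j(f)=1-\exp\Big(-\int_{v_{j-1}}^{v_j}f(c(v))\,dv\Big)\le Ld_j.$$
For a candidate curve $f_1$, set
$$\operatorname{dist}(f_1)=\max_{j:\,K_jd_j\ge1}\ \sqrt{\frac{K_j}{d_j}}\ \frac{|\hat a_j-a_j(f_1)|}{\log(j+1)}.$$
The maximum has finitely many terms, and is zero if it has none. Let $\hat f$ minimize it to within $1$ over all nonnegative nonincreasing $f_1$ with $\|f_1\|_\beta\le L$. For measurability, choose $\hat f$ from a fixed countable subset that is dense for locally uniform convergence. Put
$$\hat\rho=\frac{\hat f'}{\hat f+h^\beta}.$$

*Second half of the sample.* For each cycle, compute
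$$\hat M=\int_0^\tau\hat\rho(y(t-))\big(dN(t)-\hat f(y(t))\,dt\big).$$
Let $\hat\Gamma$ be the average of $(N-\hat\theta\tau)\hat M$ over these $n$ cycles. The estimator is
$$\widehat{\nabla\Psi}(p)=\hat\theta+p\,u'(p)\,\hat\Gamma/\hat\tau.\tag{4.3}$$

## 5 Convergence analysis

**Proposition 5.1.** For all $p\in\mathcal P$ and $n\ge1$,
$$\mathbb E\big(\widehat{\nabla\Psi}(p)-\Psi'(p)\big)^2\lesssim h^{2\beta-2}=n^{\gamma_0-1}.$$

Write $\|\cdot\|_k$ for the $L^k$-norm of a random variable. Since $\Gamma$ and $\Psi'$ are bounded, (2.1), (4.1) and (4.3) reduce the proposition to $\|\hat\Gamma-\Gamma\|_2\lesssim h^{\beta-1}$ for large $n$. We prove this in the next two subsections, using an interpolation bound.

**Lemma 5.2.** Let $F$ have Hölder norm $\|F\|_\beta\le2L$. Suppose that each of $j_0$ consecutive closed intervals of length $h$ contains a point at which $|F|\le a$. Then $|F|+h|F'|\lesssim a+h^\beta$ on these intervals and on the next one.

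*Proof.* Let $P$ be the Taylor polynomial of $F$ of degree $m$ at the left endpoint. On the range considered, $|F-P|+h|F'-P'|\lesssim h^\beta$. Alternate intervals provide $m+1$ points, at least $h$ apart, at which $|P|\lesssim a+h^\beta$. Lagrange interpolation at these points bounds $|P|+h|P'|$. ∎

Apply the lemma to $\hat f$ on intervals starting at $y$, with $a=\hat f(y)$. This gives the first of the following bounds, and monotonicity of $\hat f$ gives the second:
$$\|\hat\rho\|_\infty\lesssim\frac1h,\qquad \int_0^\infty|\hat\rho(y)|\,dy\le\log(1+Lh^{-\beta})\lesssim\log\frac1h.\tag{5.1}$$

### 5.1 Variability analysis

Let $\mathbb E'$ denote expectation over a fresh cycle, with the first half of the sample held fixed. By (5.1), $|\hat M|\lesssim Z/h$. Hence the conditional variance of $\hat\Gamma$ is $\lesssim\mathbb EZ^4/(nh^2)$. Its conditional mean is
$$\mathbb E'[(N-\theta\tau)\hat M]+(\theta-\hat\theta)\,\mathbb E'[\tau\hat M],$$
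and the second term has $L^2$-norm $\lesssim n^{-1/2}/h$. Since $n^{-1/2}\le h^\beta$, it remains to prove that
$$\mathcal E:=\mathbb E'[(N-\theta\tau)\hat M]-\Gamma\quad\text{satisfies}\quad\|\mathcal E\|_2\lesssim h^{\beta-1}.\tag{5.2}$$

### 5.2 Bias analysis

Put $\xi=\hat f-f$. Formula (3.4) with $\psi=\hat\rho\circ c$ gives
$$\mathcal E=\mathbb E'\int_0^\tau(\hat\rho f-f')(y(t))\,D(W(t))\,dt-\mathbb E'\Big[(N-\theta\tau)\int_0^\tau(\hat\rho\,\xi)(y(t))\,dt\Big].$$
We have $\hat\rho f-f'=\xi'-\hat\rho\,(\xi+h^\beta)$ and $0\le D\le1$. Therefore
$$|\mathcal E|\lesssim\mathbb E'\big[Z(I_1+I_2)\big],\tag{5.3}$$
where
$$I_1=\Big|\int_0^\tau\xi'(y(t))\,D(W(t))\,dt\Big|,\qquad I_2=\int_0^\tau|\hat\rho(y(t))|\big(|\xi(y(t))|+h^\beta\big)\,dt.$$

*Step 1: the error of $\hat f$.* If $K_jd_j\ge1$ and $x\ge2L$, Bernstein's inequality gives
$$\mathbb P\Big(|\hat a_j-a_j(f)|>x\sqrt{d_j/K_j}\ \Big|\ K_j\Big)\le2e^{-x^2/(2L+x)}\le2e^{-x/2}.$$
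Let $X=1+\operatorname{dist}(f)$. A union bound gives $\mathbb P(X>1+t)\le2\sum_{j\ge1}(j+1)^{-t/2}$ for $t\ge3L$. Hence $\|X\|_4\lesssim1$.

Since $\operatorname{dist}(\hat f)\le X$, for $K_jd_j\ge1$ we have
$$|a_j(\hat f)-a_j(f)|\le2X\log(j+1)\sqrt{d_j/K_j}.$$
The integrals defining $a_j(\hat f)$ and $a_j(f)$ lie in $[0,L]$, so their difference is at most $e^L$ times this bound. By the mean value theorem, some point $y\in[(j-1)h,jh]$ satisfies
$$|\xi(y)|\lesssim\frac{X\log(j+1)}{\sqrt{(K_j+1)d_j}}.\tag{5.4}$$
This also holds when $K_jd_j<1$, because then $(K_j+1)d_j\le2$ and $|\xi|\le L$. The right-hand side of (5.4) is nondecreasing in $j$, and so is
$$\Xi_j:=h^\beta+\frac{X\log(j+1)}{\sqrt{(K_j+1)d_1}}.$$
The binomial distribution satisfies $\mathbb E(K_j+1)^{-2}\le2(nq(v_j))^{-2}$. By Cauchy–Schwarz and (4.2),
$$\|\Xi_j\|_2\lesssim h^\beta\log(j+1)\,q(v_j)^{-1/2}.\tag{5.5}$$

For the fresh cycle, let $j^*=\max\{j_0,\lfloor c(\overline V)/h\rfloor\}$. For $v\ge v_1$, put $\kappa(v)=d_1c'(v)/h$. This function is nondecreasing and at least $1$. We claim that
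$$|\xi|+h|\xi'|\lesssim\Xi_{j_0}\ \text{ on }[0,h],\qquad |\xi(c(v))|\lesssim\Xi_{j^*}\sqrt{\kappa(v)}\ \text{ for }v_1\le v\le\overline V.\tag{5.6}$$

The first bound follows from Lemma 5.2, (5.4) and (4.2). For the second, suppose that $v_i\le v<v_{i+1}$, and put $j=\max\{i,j_0\}\le j^*$. Apply the lemma to the $j_0$ intervals ending at $jh$. It gives $|\xi(c(v))|\lesssim\Xi_j\sqrt{d_1/d_j}$. If $j=i$, then $d_1/d_j\le d_1c'(v_i)/h\le\kappa(v)$. If $j=j_0$, then $d_1/d_j\lesssim1$. This proves (5.6).

*Step 2: integration along the cycle.* By (5.1) and (5.6), times at which $V\le v_1$ contribute $\lesssim\tau\,\Xi_{j_0}/h$ to $I_1+I_2$.

The remaining times split into at most $N$ descents. During each descent, $V$ moves at unit speed through an interval $[a,b]\subset[v_1,\overline V]$. Substitute $y=c(v)$, so that $dv=d_1\,dy/(h\kappa)$. By (5.1) and (5.6), the contribution of the descent to $I_2$ is
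$$\lesssim\Xi_{j^*}\frac{d_1}h\int_0^\infty|\hat\rho(y)|\,dy\lesssim\Xi_{j^*}\frac{d_1}h\log\frac1h.$$

By Proposition 3.2, along the descent $D$ is a $2L$-Lipschitz function of $v$ with values in $[0,1]$. We may thus remove the derivative from $\xi$ by integrating by parts:
$$\begin{aligned}\Big|\int_a^b\xi'(c(v))\,D\,dv\Big|&=\frac{d_1}h\Big|\int_a^b(\xi\circ c)'\,\frac D\kappa\,dv\Big|\\&\lesssim\Xi_{j^*}\frac{d_1}h\Big(1+(b-a)+\int_1^\infty x^{-3/2}\,dx\Big).\end{aligned}$$
The three terms come from the endpoints, the variation of $D$, and the variation of $1/\kappa$. The lengths $b-a$ sum to at most $\tau$, so
$$I_1+I_2\lesssim\frac Zh\Big(\Xi_{j_0}+d_1\log\frac1h\ \Xi_{j^*}\Big).\tag{5.7}$$
The factor $d_1\asymp h^{1/r}$ is the reason why only the boundary affects the rate.

*Step 3: rarely visited levels.* High levels are estimated poorly, but a fresh cycle seldom reaches them. A similar balance is used for birth–death chains in [9].

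By Lemma 3.1(b), $q(v_{j_0})\gtrsim1$, and hence $q(v_{j^*})\gtrsim q(\overline V)$. Polynomial growth of $c$ gives $\log(j^*+1)\lesssim\log(1/h)\log(1+Z)$. The fresh cycle is independent of the variables $\Xi_j$. Minkowski's inequality, together with (5.3), (5.5) and (5.7), therefore yields
$$\|\mathcal E\|_2\lesssim h^{\beta-1}\Big(\mathbb EZ^2+h^{1/r}\log^2\frac1h\ \mathbb E\big[Z^2\log(1+Z)\,q(\overline V)^{-1/2}\big]\Big).$$
By the definition of $q$, we have $\mathbb P(q(\overline V)\le x)\le x$ for all $x\in[0,1]$. Thus $\mathbb E\,q(\overline V)^{-9/10}\le10$. Hölder's inequality with exponents $9/4$ and $9/5$, and the bound $\mathbb EZ^5\lesssim1$, show that the last expectation in the display is $\lesssim1$. This proves (5.2), and hence Proposition 5.1. ∎

## 6 Regret analysis

### 6.1 Upper bound

**Theorem 6.1.** Uniformly over $\mathcal C(\beta,L)$, the algorithm of Section 2.3 satisfies
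$$\mathbb E(p_k-p^*)^2\lesssim n_k^{\gamma-1}\quad(k\ge1),\qquad R(T)\lesssim T^\gamma\quad(T\ge1).$$

*Proof.* Let $\mathcal G_k$ be the event that every median in screening step $k$ is accurate to within $\epsilon_0$. Hoeffding's inequality gives $\mathbb P(\mathcal G_k^c)\lesssim e^{-0.64k}$.

By Assumption 2.3(b), some grid price has revenue within $\epsilon_0$ of $\Psi(p^*)$. On $\mathcal G_k$ we therefore have $\Psi(\check p_k)\ge\Psi(p^*)-3\epsilon_0$. Assumption 2.3(a) then gives $|\check p_k-p^*|\le1/(4L)$. So the projection interval contains $p^*$, and $|p_k-p^*|\le1/(2L)$.

On $\mathcal G_k$, conditionally on the history before the gradient step, we can write
$$\widehat{\nabla\Psi}(p_k)=\mu_k(p^*-p_k)+\varepsilon_k,$$
where $\mu_k\in[1/L,L]$ and $\varepsilon_k$ has second moment $\lesssim n_k^{\gamma-1}$. If $\gamma_0<1/2$, this follows from Proposition 5.1 and Assumption 2.3(b). Otherwise, the exact difference quotient is the average of $\Psi'$ over $[p_k-\delta_k,p_k+\delta_k]$. By Assumption 2.3(b), this average is $\mu_k(p^*-p_k)+O(\delta_k)$. The second moment of $\varepsilon_k$ is then $\lesssim\delta_k^2+(n_k\delta_k^2)^{-1}\lesssim n_k^{-1/2}$.

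On $\mathcal G_{k+1}$, the projection does not increase the distance to $p^*$. Since prices are bounded, $e_k=\|p_k-p^*\|_2$ satisfies
$$e_{k+1}\le(1-L^{-2})\,e_k+Cn_k^{-(1-\gamma)/2}+Ce^{-0.32k}.$$
The number $(1+L^{-2})^{-(1-\gamma)/2}$ exceeds both $1-L^{-2}$ and $e^{-0.32}$. Iterating gives $e_k\lesssim n_k^{-(1-\gamma)/2}$.

Assumption 2.3(b) and boundedness of $\Psi$ give $\Psi(p^*)-\Psi(p)\lesssim(p-p^*)^2$ on $\mathcal P$. The cycles of iteration $k$ thus contribute $\lesssim k+n_k^\gamma$ to the sum in Proposition 2.4. Only iterations up to the first with $n_k\ge2LT+1$ contribute. Since $n_k$ grows geometrically, the total is $\lesssim\log^2(2+T)+T^\gamma$. ∎

### 6.2 Lower bound

The lower bound holds around every regular instance, even if $G$ is known.

**Theorem 6.2.** Let $(\lambda,G)\in\mathcal C(\beta,L)$, with $\lambda''$ uniformly continuous and $\lambda'(u(p^*))<0$. There are $L'\ge L$, $T_0$ and $c_0>0$ with the following property. For every policy and every $T\ge T_0$, some $(\tilde\lambda,G)\in\mathcal C(\beta,L')$ satisfies
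$$R(T)+\tilde R(T)\ge c_0\min\Big\{T^{\gamma_0},\ \frac T{1+R(T)}\Big\},\tag{6.1}$$
where $R$ and $\tilde R$ are the regrets of the policy in the two instances.

*Proof.* Constants may depend on $(\lambda,G)$, but not on the policy or on $T$. Fix a smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)=0$ and $\chi'(0)=1$. For a small $\epsilon\in(0,1)$, put
$$x^*=u(p^*),\qquad h=T^{-r/(2r\beta+1)},\qquad \Delta=\epsilon\min\{h^{\beta-1},(1+R(T))^{-1/2}\},$$
$$b(x)=\Delta h\,\chi\Big(\frac{x-x^*}h\Big),\qquad \tilde\lambda=\lambda+b.$$

*Step 1: the alternative belongs to the class.* We have $\|b\|_\beta+\|b\|_{C^2}\lesssim\epsilon$. As $T\to\infty$, the support of $b$ shrinks to $x^*$ and $\|b'\|_\infty\to0$. Since $\lambda'(x^*)<0$, the function $\tilde\lambda$ is nonincreasing for large $T$, and is therefore a demand curve. For small $\epsilon$ it satisfies Assumption 2.2 with $2L$ in place of $L$.

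By Lemma 3.4(b), $\|\tilde\Psi-\Psi\|_{C^2}\lesssim\epsilon$. The function $\Psi$ has $\Psi''\le-1/(2L)$ on a neighborhood of $p^*$, and satisfies Assumption 2.3(a). Fix $\epsilon$ small enough. Then $\tilde\Psi$ is uniformly strictly concave on this neighborhood, has its maximizer $\tilde p^*$ in the middle half of it, and stays below its maximum by a fixed amount outside it. Hence $(\tilde\lambda,G)\in\mathcal C(\beta,L')$ for a fixed $L'$.

*Step 2: the optimal price moves.* At price $p^*$, formula (3.3) and Lemma 3.4(a) give
$$\tilde\Psi'(p^*)=\tilde\Psi'(p^*)-\Psi'(p^*)=\Delta\,p^*u'(p^*)\,\pi\big(\chi'(c(V)/h)\,D\big)+O(\Delta h).$$
Because $D\ge0$, the states with $V=0$ contribute at least $D(0)\,\pi(W=0)>0$ to the stationary mean. By Lemma 3.1(c), the other states contribute $O(h^{1/r})$. Thus $\tilde\Psi'(p^*)\gtrsim\Delta$ for large $T$. As $\tilde\Psi''$ is bounded,
$$|\tilde p^*-p^*|\gtrsim\Delta.\tag{6.2}$$

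*Step 3: the instances are hard to distinguish.* Write $x(t)=u(p(t))+c(V(t))$. The service requirements have the same law in both instances. By the likelihood formula for point processes, the Kullback–Leibler divergence between the laws of the observations on $[0,T]$ is
$$\mathrm{KL}=\mathbb E\int_0^T\Big(\lambda\log\frac\lambda{\tilde\lambda}-\lambda+\tilde\lambda\Big)(x(t))\,dt\lesssim\mathbb E\int_0^Tb(x(t))^2\,dt.$$
Here we used that $\tilde\lambda$ is bounded away from zero on the support of $b$. There are three cases.

- If $V(t)=0$, then $|b(x(t))|\lesssim\Delta|p(t)-p^*|$, because $b(x^*)=0$.
- If $c(V(t))>2h$ and $b(x(t))\ne0$, then $u(p(t))\le x^*-h$. Again $|b(x(t))|\lesssim\Delta h\lesssim\Delta|p(t)-p^*|$.
- If $0<c(V(t))\le2h$, then $|b(x(t))|\lesssim\Delta h$. By Lemma 3.1(c), these times have expected total length $\lesssim Th^{1/r}$.

Assumption 2.3(a) and the identity $Th^{2\beta+1/r}=1$ now give
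$$\mathrm{KL}\lesssim\Delta^2\big(R(T)+Th^{2+1/r}\big)\lesssim1.$$

*Step 4: testing.* Let $A$ be the event that $\int_0^T(p(t)-p^*)^2\,dt\ge T(\tilde p^*-p^*)^2/4$. On $A^c$, the triangle inequality in $L^2[0,T]$ gives the same lower bound for $\int_0^T(p(t)-\tilde p^*)^2\,dt$. The Bretagnolle–Huber inequality [19, Chapter 2] states that $\mathbb P(A)+\tilde{\mathbb P}(A^c)\ge\frac12e^{-\mathrm{KL}}$. With (6.2) and Assumption 2.3(a) in both instances, we obtain
$$R(T)+\tilde R(T)\gtrsim T\Delta^2e^{-\mathrm{KL}}\gtrsim T\Delta^2.$$
Since $Th^{2\beta-2}=T^{\gamma_0}$, this is (6.1). ∎

### 6.3 The minimax regret

**Theorem 6.3.** Let $s\ge1$ and $\beta\ge2$, and let $u$ and $c$ satisfy Assumption 2.1. For every sufficiently large $L$, as $T\to\infty$,
$$\inf_{\text{policies}}\ \sup_{(\lambda,G)\in\mathcal C(\beta,L)}R(T)\ \asymp\ T^{\min\left\{\frac12,\ \frac{2r+1}{2r\beta+1}\right\}}.$$

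*Proof.* The upper bound is Theorem 6.1. In Theorem 6.2, either $R(T)\ge T^\gamma$, or the right-hand side of (6.1) is $\gtrsim T^\gamma$. The classes increase with $L$, so it remains to exhibit one instance to which Theorem 6.2 applies.

Take an interior price $p_0$. Choose a smooth demand curve $\lambda_0$ with bounded derivatives such that $\lambda_0(u(p))=e^{-p/p_0}$ on $\mathcal P$. Let $S\equiv1$ and $\lambda=\eta\lambda_0$. By (3.1),
$$\theta(p)=\ell_p(0)\,\frac{1+Q\ell_p(0)}{1+\ell_p(0)\,Q1(0)}.$$
The bounds on $Q$ and its derivatives in Appendix A do not use a lower bound on $\ell_p(0)$. The fraction therefore tends to $1$ in $C^2(\mathcal P)$ as $\eta\downarrow0$. Thus $\Psi/\eta$ tends in $C^2$ to $pe^{-p/p_0}$, which has a unique nondegenerate maximum at $p_0$. Any sufficiently small $\eta$ gives the required instance. ∎

**Remark 6.4.** No single policy is optimal on both sides of the critical smoothness. Suppose that a policy has regret $O(T^a)$, with $a<1/2$, on an instance as in Theorem 6.2. For $2\le\beta<2+1/(2r)$, inequality (6.1) forces worst-case regret at least of order $T^{\min\{\gamma_0,1-a\}}$ on $\mathcal C(\beta,L')$. This exponent exceeds $1/2$.

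**Remark 6.5.** Knowing how customers trade price against delay is essential. Take the exponential model with a unique nondegenerate interior optimum, and let $\Lambda$ and $a_1$ both be unknown. We use the uninformative-price argument of [4]. For $\Delta=T^{-1/4}$, the intensity $\tilde\ell_p=\ell_pe^{-\Delta(p-p^*)}$ belongs to the same model, and
$$\tilde\theta(p)=\theta\big(p^*+(1+\Delta/a_1)(p-p^*)\big).$$
Hence $\tilde\Psi\to\Psi$ in $C^2$, $\tilde\Psi'(p^*)=-\Delta\theta(p^*)/a_1$, and $\mathrm{KL}\lesssim\Delta^2R(T)$. Step 4 then gives $R(T)+\tilde R(T)\gtrsim\sqrt T$. This two-parameter problem is therefore harder than learning an arbitrary smooth threshold distribution under a known disutility.

## 7 Concluding remarks

We have determined the order of the revenue lost in learning the best price of a queue with unobserved balking. The exponent depends only on the smoothness of demand and on the cost of very short waits. The number of servers and the service-time distribution affect only the constants. We have not optimized these constants, and they may grow quickly with $s$ because the algorithm waits for the system to empty.

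Three questions remain.

- Does Theorem 3.5 hold for several servers? Sorting in (3.2) preserves monotonicity but not convexity, so for $s\ge2$ nondegeneracy of the maximum remains an assumption.
- What is the minimax regret against the best workload-dependent price?
- How much of the gain survives when customers also differ in their cost of waiting?

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

(a) Let $\mathcal A$ be the generator of $W$, and put $\Phi(w)=\sum_i(1+w_i)^5$. Then
$$\mathcal A\Phi(w)\le-5\sum_i(1+w_i)^4+5s+\ell(w_1)\big(5\,\mathbb ES\,(1+w_1)^4+C(1+w_1)^3\big).$$
The last term is bounded when $w_1<L$, and $\ell(w_1)\mathbb ES\le1/2$ otherwise. Thus $\mathcal A\Phi\le-\langle w\rangle^4$ outside a bounded set. For $1\le j\le5$, concavity of $x^{j/5}$ gives
$$\mathcal A\Phi^{j/5}\le\tfrac j5\Phi^{j/5-1}\mathcal A\Phi\le-C^{-1}\langle w\rangle^{j-1}+C\,\mathbf 1\{\langle w\rangle\le C\}.$$

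From any state with $\langle w\rangle\le C$, the system empties within time $C$ with probability at least $e^{-LC}$. The expected time spent in this set before $\sigma$ is therefore at most $Ce^{LC}$. Dynkin's formula, with localization and Fatou's lemma, yields
$$\mathbb E_w\int_0^\sigma\langle W(t)\rangle^{j-1}\,dt\lesssim\langle w\rangle^j.$$
This is the claim for $U$. Since $\langle w\oplus S\rangle\le\langle w\rangle+S$, the operator $B$ is bounded on $\mathcal B_j$ for $j\le5$, and the claim for $Q$ follows. No lower bound on $\ell(0)$ has been used so far.

The Markov property gives $\mathbb E_w\sigma^5=5!\,U^51(w)\lesssim\langle w\rangle^5$. A cycle consists of an exponential time of rate $\ell(0)\ge1/L$, followed by a passage from $0\oplus S$ to $0$. Hence $\mathbb E\tau^5\lesssim1$. Effective arrivals are dominated by a Poisson process $\Pi$ of rate $L$, so
$$\mathbb P(N>2Lt)\le\mathbb P(\tau>t)+\mathbb P(\Pi(t)>2Lt).$$
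This gives $\mathbb EN^5\lesssim1$.

(b) By the Paley–Zygmund inequality, $\mathbb P(S\ge1/(2L))\gtrsim1$. The intensity is at least $1/L$ while some server is idle. So, with probability $\gtrsim1$, the first $s$ customers arrive within $1/(4L)$ of each other and each brings work at least $1/(2L)$. On this event, $\overline V\ge1/(4L)$.

(c) If $V(t)>0$, then $t+V(t)$ is the departure time of a customer admitted by time $t$. The times in question are thus covered by $N(T)$ intervals of length $y$. Dividing by $T$ and letting $T\to\infty$ gives the stationary bound. ∎

### A.2 Proofs of Proposition 3.3 and Lemma 3.4

*A pathwise identity.* Let $F\in\mathcal B_j$ with $j\le3$. Conditioning on the first arrival shows that, along the motion without arrivals and before reaching $0$, the function $UF$ is absolutely continuous with time derivative $-F-\ell\,QF$. Along any path from $w$ to $0$, it follows that
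$$\int_0^\sigma(F+\ell\,QF)(W(t))\,dt=UF(w)+\sum_{\text{arrivals }t\le\sigma}\big(UF(W(t))-UF(W(t-))\big).\tag{A.1}$$
Take expectations under a second intensity $\tilde\ell$. All terms are integrable by Lemma 3.1(a). After applying $B$, we obtain
$$\tilde Q-Q=\tilde Q\,(\tilde\ell-\ell)\,Q\qquad\text{on }\mathcal B_j,\ j\le3,\tag{A.2}$$
where functions act by multiplication.

*Proof of Lemma 3.4.* Call $(QF_1QF_2\cdots QF_k)(0)$, with bounded $F_i$, a *chain of length $k$*. For $k\le5$, Lemma 3.1(a) bounds it by $C\prod_i\|F_i\|_\infty$, even if its factors $Q$ belong to different intensities.

Telescoping with (A.2) shows that chains of length at most $4$ are Lipschitz in the intensities and in the $F_i$, in the supremum norm and on bounded sets. Chains of length at most $3$ can therefore be differentiated along $C^1$ curves by the product rule, the derivative of a factor $Q$ being $Q\,(\partial_p\ell_p)\,Q$.

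By (3.1) and $D=1+Q(\ell-\theta)$, the quantities $\theta$, $\pi(F)$ and $\pi(FD)$ are rational expressions in $\ell(0)$, $F(0)$ and chains of length at most $2$. Their denominators are bounded below. They are thus Lipschitz in $\ell$, and the last two are linear in $F$. This proves (a).

Under the hypothesis of (b), the map $p\mapsto\ell_p$ is $C^2$ in the supremum norm. The first two derivatives of $Q1(0)$ and $Q\ell_p(0)$ are sums of chains of length at most $3$, with entries among $1$, $\ell_p$, $\partial_p\ell_p$ and $\partial_p^2\ell_p$. Their Lipschitz property and (3.1) prove (b). ∎

*Proof of Proposition 3.3.* By (3.1),
$$D(0)=\mathbb EN-\theta\big(\mathbb E\tau-1/\ell(0)\big)=\theta/\ell(0).$$
Take $F=\ell-\theta$ in (A.1), starting just after the first arrival of a cycle. The integrand is $\ell D-\theta$, which vanishes at $0$, so the initial idle period may be included. Rearranging gives
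$$N-\theta\tau=\sum_{\text{arrivals }t\le\tau}\big(1+g(W(t))-g(W(t-))\big)-\int_0^\tau(\ell D)(W(t))\,dt.\tag{A.3}$$

Each summand has conditional mean $D(W(t-))$. By Proposition 3.2, its absolute value is at most $1+LS$. The right-hand side of (A.3) is therefore a square-integrable martingale stopped at $\tau$. Its predictable covariation with $\int\psi\,(dN-\ell\,dt)$ is $\int\psi\ell D\,dt$, which proves (3.4).

Taking expectations in (A.3) under $\tilde\ell$ instead gives
$$\tilde\theta-\theta=\tilde\pi\big((\tilde\ell-\ell)D\big).$$
Set $\tilde\ell=\ell_{p+\epsilon}$, divide by $\epsilon$, and let $\epsilon\to0$. The difference quotients of $\ell_p$ converge uniformly, because $\lambda'$ is Lipschitz. Also $|\tilde\pi(F)-\pi(F)|\lesssim|\epsilon|\,\|F\|_\infty$ by the preceding proof. This yields (3.3). Continuity of $\theta'$ follows from the Lipschitz dependence of $\pi(FD)$ on $\ell$. ∎

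### A.3 Proof of Proposition 2.4

Let $k(T)$ be the number of cycles started in $[0,T]$, so that $k(T)\le1+N(T)$. Both $P_i$ and the event $\{i\le k(T)\}$ are determined when cycle $i$ starts. Given the past, $P_iN_i-\Psi(P_i)\tau_i$ has mean zero and bounded absolute mean. Since $\mathbb Ek(T)<\infty$,
$$\mathbb E\sum_{i\le k(T)}\big(P_iN_i-\Psi(P_i)\tau_i\big)=0.$$

Cutting off the last cycle at time $T$ changes this expectation by $O(\mathbb EZ_{k(T)})$. On average, at most $1+L$ cycles start in any interval of length one. Splitting according to the starting time of the last cycle gives
$$\mathbb EZ_{k(T)}\le(1+L)\sum_{j\ge0}\sup_p\mathbb E\big[Z\,\mathbf 1\{\tau\ge j\}\big]\lesssim\sum_{j\ge0}(1+j)^{-4}\lesssim1.$$
This proves the first claim.

For the second, the bound $\sup_p\mathbb E\tau\lesssim1$ gives
$$R(T)\lesssim\mathbb E\sum_{i\le k(T)}\big(\Psi(p^*)-\Psi(P_i)\big).$$
The terms with $i>2LT+1$ contribute $O(1)$, because $\Psi$ is bounded and $N(T)$ is dominated by a Poisson variable with mean $LT$. ∎
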